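# The price of many statistics: sharp lower bounds for ABC and other pseudo-posteriors under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for approximate Bayesian computation (ABC) with $n$ observations and $m$ bounded statistics have a remainder that grows with $m$. We determine how much of this growth is necessary in the worst case. Our lower bounds cover every pseudo-posterior that weights a parameter using only the data and the simulator at that parameter. This includes ABC with any kernel and discrepancy that are not tuned to the model. For the max-norm and models with $k$ points, the best remainder is $(1+o(1))\sqrt{2\log m/n}$ when $k\to\infty$, both $k$ and the leading constant are $m^{o(1)}$, and $\log m=o(n)$. The exponential kernel with long simulations attains it. For fixed $k$ and a fixed leading constant, we find the order of the remainder for every $\ell_p$ norm. For fixed $k$ and models that match the expected statistics exactly, the max-norm rate $n^{-1/2}$ is attainable if and only if $m=O(n)$. The obstruction also occurs in a one-parameter Lipschitz model. It is not a lack of information: in finite models, selecting the statistics from the model removes $m$ from the bound, with leading constant 3.

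## 1 Introduction

ABC weights a parameter $\theta$ by how close data simulated from $\pi_\theta$ come to the observations $Y^n$. Closeness is measured through summary statistics $S$. Since it is hard to know which statistics are informative, one would like to use many of them. Ridgway (2017) studied the pseudo-posterior

$$
\varrho_\lambda(d\theta,dX)\propto e^{-\lambda d(S(X),S(Y^n))}\,\pi_\theta(dX)\,\pi(d\theta) \tag{1}
$$

without assuming that the model is correct. His oracle inequalities bound its error by a leading constant $A$ times the error of the best parameter, plus a remainder. For $m$ bounded empirical moments compared in $\ell_p$, the remainder contains a term $m^{1+1/p}/\sqrt n$. Section 4.1 of that paper notes that this is not optimal. Section 4.2 raises the hope that the max-norm would allow a rich class of statistics without a dependence on their number.

We show that the max-norm has a price, and that a better kernel, a better discrepancy or a larger leading constant does not reduce it. We allow any weight $L(\pi_\theta,Y^n)$, and prove the following worst-case results.

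- For models with $k\to\infty$ points, with $k,A=m^{o(1)}$ and $\log m=o(n)$, the optimal max-norm remainder is asymptotic to $\sqrt{2\log m/n}$ (Theorem 2). The pseudo-posterior (1) attains it if the simulated sample is much longer than the observed one.
- For fixed $k$, suppose that some parameter reproduces the expected statistics exactly. Even then the max-norm rate $n^{-1/2}$ is attainable if and only if $m=O(n)$ (Theorem 3).
- For fixed $k$ and finite $A$, the optimal $\ell_p$ remainder has order $m^{1/p}\sqrt{(p\wedge\log 2m\wedge n)/n}$ (Corollary 1).
- When $m\to\infty$ and $\log m=o(n)$, every bounded weight has parameter error at least of order $\sqrt{\log m/n}$ in some one-parameter model where a single statistic gives $n^{-1/2}$ (Theorem 4).

The asymptotic theory of ABC with a fixed number of statistics is due to Frazier et al. (2018) and Li and Fearnhead (2018), and under misspecification to Frazier et al. (2020). Bernton et al. (2019) and Legramanti et al. (2025) give upper bounds for discrepancies between empirical measures. The latter use Rademacher complexity, which is at most of order $\sqrt{\log(2m)/n}$ in our setting. Nguyen (2026) obtains nonparametric rates with a growing number of statistics, and matches them with lower bounds valid for all estimators. The usual curse of dimensionality of ABC (Barber et al., 2015) concerns Monte Carlo error, whereas our bounds concern the exact pseudo-posterior.

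Lower bounds for all estimators cannot give the $\log m$ term when $A\ge3$. Pairwise comparisons achieve $A=3$ with a remainder that depends only on $n$ and the size of the model (Yatracos, 1985). Bousquet et al. (2019) show that 3 is optimal for selection in total variation, and Aiyer et al. (2026) treat integral probability metrics. The latter also show that one particular score, the log-likelihood, fails in total variation for every $A$. Pairwise tests also underlie the robust posteriors of Baraud and Birgé (2020). Our results give a sharp quantitative gap between pairwise comparisons and *all* scores that evaluate one candidate at a time. We know of no earlier bound of this kind for ABC.

Section 2 sets up the problem and Section 3 states the main bounds. Section 4 applies them to $\ell_p$ norms and to a continuous parameter. The proofs are collected in Section 5.

#### Notation

We write $\varrho(f)=\int f\,d\varrho$ and $a\wedge b=\min(a,b)$. Norms on $\mathbb R^m$ are normalized: $|z|_p=(m^{-1}\sum_j|z_j|^p)^{1/p}$ and $|z|_\infty=\max_j|z_j|$. The usual $\ell_p$ norm is $m^{1/p}|z|_p$. Sample means are written $\bar X$ and $\bar Y$. The triangular density on $[-a,a]$ is $a^{-1}(1-|w|/a)_+$.

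## 2 Set up and definitions

As in Section 4.1 of Ridgway (2017), the statistic is the empirical mean of $m$ bounded functions. We rescale them and identify an observation with its vector of statistics. Thus $Y_1,\dots,Y_n$ are i.i.d. from a law $\mathbb P$ on $[-1,1]^m$ with mean $\mu$. The model is a family of laws $\pi_\theta$ on the same cube, with means $\mu_\theta$, and $\pi$ is the prior. The upper bounds transfer to any bounded statistics. The lower bounds concern this canonical case.

Put
$$
r_p(\theta)=|\mu_\theta-\mu|_p,\qquad r_p^\star=\inf_\theta r_p(\theta).
$$
Following Marin et al. (2014), we call the model *compatible* if $\mu_\theta=\mu$ for some $\theta$.

**Definition 1.** A *pseudo-likelihood* is a measurable function $L(Q,y^n)\in[0,\infty)$ of a law $Q$ on $[-1,1]^m$ and a sample $y^n$. Its pseudo-posterior is
$$
\varrho_L(d\theta)\propto L(\pi_\theta,Y^n)\,\pi(d\theta),
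$$
with $\varrho_L=\pi$ if the normalizing constant is zero. When the parameter space is infinite, we assume that $L(\cdot,y^n)$ is bounded.

**Definition 2.** For $k\ge2$ and $A\in[1,\infty)$, the *optimal remainder* is
$$
\mathcal R_p(n,m,k,A)=\inf_L\ \sup\ \big\{\mathbb E\,\varrho_L(r_p)-A\,r_p^\star\big\}.
$$
The supremum is over all $\mathbb P$ and all models with at most $k$ parameter values, under the uniform prior. For $A=\infty$, it is over compatible models only and the last term is dropped.

### 2.1 Assumptions and discussion

The function $L$ may depend on $n,m,k,p$ and $A$, and it may use the whole sample and the whole law $\pi_\theta$. Definition 1 therefore contains every ABC likelihood $\mathbb E_{X\sim Q^{\otimes N}}K(X,y^n)$ with a bounded kernel $K\ge0$. The summaries, distance and bandwidth may all be chosen from the observations. It also contains the exact likelihood, synthetic likelihood (Wood, 2010), and Gibbs posteriors (Bissiri et al., 2016) whose loss depends on $\theta$ through $\pi_\theta$.

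The one restriction is that the weight of $\theta$ does not depend on the *other* members of the model. This excludes regression adjustment and summaries learned from the prior predictive distribution (Fearnhead and Prangle, 2012). Proposition 2 shows that the restriction is necessary. Remark 1 discusses bandwidths tuned to the model.

In the lower bounds we fix any measurable family $(Q_\nu)_{\nu\in[-1,1]^m}$ in which $Q_\nu$ has mean $\nu$, and take all simulators from it. Two examples are the product laws $P_\nu$ on $\{-1,1\}^m$ and the Dirac masses. The pseudo-likelihood may be designed for this family.

## 3 Theoretical bounds

We begin with what the exponential kernel achieves. Let $\varrho_\lambda$ be (1) with the distance $|\bar X-\bar Y|_p$, where $X$ consists of $N$ i.i.d. draws from $\pi_\theta$. Ridgway (2017) takes $N=n$. The following is a routine sharpening of his argument, which goes back to Catoni (2007).

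**Proposition 1.** *Let $v=1/n+1/N$. For every model, prior, $\lambda>0$ and set $B$ with $\pi(B)>0$,*
$$
\mathbb E\,\varrho_\lambda(r_p)\le \sup_{B}r_p+\sqrt{2v\,(p\wedge\log 2m)}+\frac{\lambda v}{2}+\frac1\lambda\log\frac1{\pi(B)} .
$$
*The same bound holds for $\mathbb E|\varrho_\lambda(\bar X)-\mu|_p$.*

*Proof.* See Section 5.2.

With at most $k$ equally likely parameters and $\lambda=\sqrt{2\log k/v}$, this gives
$$
\mathbb E\,\varrho_\lambda(r_p)\le r_p^\star+\sqrt{2v}\,\Big(\sqrt{p\wedge\log 2m}+\sqrt{\log k}\Big). \tag{2}
$$

Our main result describes models on which a given pseudo-posterior does essentially no better than the prior.

**Theorem 1.** *Fix a pseudo-likelihood $L$ and a family $(Q_\nu)$. Let $k\ge2$, $0<\gamma\le1/2$, $0<\delta\le1/4$ and $u>0$, and put*
$$
\Delta=e^{-u^2/2}+\frac{12\gamma}{\delta\sqrt m}\exp\Big\{\frac{n\gamma^2}{4}(1+\gamma^2)+u\gamma\sqrt n\Big\}.
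$$

*(i) There are a law $\mathbb P$, a coordinate $j$, and a model $\pi_\theta=Q_{\mu_\theta}$ with the uniform prior on $\{1,\dots,k\}$, such that*
$$
r_\infty(1)\le\delta,\qquad \mu_{\theta,j}-\mu_j\ge\gamma-2\delta\quad(\theta\ge2),\qquad \mathbb E\,\varrho_L(\{1\})\le\frac1k+\Delta .
$$

*(ii) The same holds with $r_\infty(1)=0$, if $\Delta$ is replaced by $\Delta+2n\delta$.*

*Proof.* See Section 5.3.

In both cases, looking at coordinate $j$ gives
$$
\varrho_L(r_\infty)\ \ge\ |\varrho_L(\mu_\theta)-\mu|_\infty\ \ge\ \gamma\big(1-\varrho_L(\{1\})\big)-2\delta. \tag{3}
$$
For Dirac simulators, the middle term is the loss in Lemma 1 and Theorem 2 of Ridgway (2017), so the lower bound applies to that loss too. By Markov's inequality, the failure occurs with probability close to one when $1/k+\Delta$ (plus $2n\delta$ in case (ii)) is small.

**Theorem 2.** *Let $n,m,k\ge2$ and $A\in[1,\infty]$ vary along a sequence, and put $\beta=\log\{m/(A^2\wedge n)\}$. If $\beta\to\infty$ and $\beta=o(n)$, then*
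$$
\mathcal R_\infty(n,m,k,A)\ge\Big(1-\frac1k-o(1)\Big)\sqrt{\frac{2\beta}{n}} .
$$
*If also $k\to\infty$, $\log k=o(\log m)$ and $\log(A\wedge n)=o(\log m)$, then*
$$
\mathcal R_\infty(n,m,k,A)=(1+o(1))\sqrt{\frac{2\log m}{n}},
$$
*and $\varrho_\lambda$ attains this value when $N/n\to\infty$ and $\lambda=\sqrt{2\log k/v}$.*

*Proof.* See Section 5.4.

In this regime the exponential kernel is optimal among all pseudo-likelihoods, including the constant in the remainder. It has leading constant 1, and allowing a competitor the leading constant $m^{o(1)}$ gains nothing. With $N=n$, the bound (2) is within a factor $\sqrt2+o(1)$ of the optimum.

### 3.1 Interpretation of the results

The models in Theorem 1 are easy once one sees the whole model. Given a model with at most $k$ points, choose for each pair $\theta\ne\theta'$ a coordinate at which $|\mu_\theta-\mu_{\theta'}|_\infty$ is attained. Let $\tilde\varrho$ be the max-norm ABC pseudo-posterior based on these coordinates only, with the uniform prior, $N=n$ and $\lambda=\sqrt{n\log k}$. This is the selection of Yatracos (1985), applied to summary statistics.

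**Proposition 2.** *For every $m$ and $\mathbb P$,* $\ \mathbb E\,\tilde\varrho(r_\infty)\le3r_\infty^\star+5\sqrt{\log k/n}$.

*Proof.* See Section 5.2.

So the hope of using arbitrarily many statistics is justified for finite models, provided that the statistics are first screened against the model. By Theorem 2, no choice of pseudo-likelihood can replace this step.

The reason is as follows. In Theorem 1 the good and the bad simulators differ by about $\gamma$ in one coordinate, and by at most $2\delta$ in the others. A pairwise comparison finds that coordinate at once. A pseudo-likelihood has to treat every coordinate as a possible location of the error. It is then so sensitive to the many small differences that they decide the ranking.

**Remark 1.** Suppose that a procedure ranks the parameters by a real score $F(\pi_\theta,Y^n)$, so that a score at least as high always receives at least as much mass. The masses may otherwise depend on the whole model. Theorem 1 then holds with $(1+\log k)/k$ in place of $1/k$ (Section 5.3). For Dirac simulators, this covers ABC with a fixed deterministic discrepancy, a nonincreasing kernel and any bandwidth rule, including quantile rules.

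### 3.2 Compatible statistics

When $A=\infty$, the lower bound involves $m/n$. This ratio is the true threshold.

**Theorem 3.** *For all $n\ge2$, $m\ge1$ and $k\ge2$,*
$$
\mathcal R_\infty(n,m,k,\infty)\le\frac{33\sqrt{k(n+m)}}{n}.
$$
*For fixed $k$ and $n\to\infty$, the sequence $\sqrt n\,\mathcal R_\infty(n,m,k,\infty)$ is bounded if and only if $m/n$ is bounded.*

*Proof.* See Section 5.5.

The upper bound uses a quadratic discrepancy whitened with half of the data. For fixed $k$, $m\ge n^{1+c}$ with $c>0$, and $\log m=o(n)$, Theorem 2 and (2) show that compatibility does not improve the order $\sqrt{\log m/n}$.

## 4 Examples of bounds

### 4.1 The $\ell_p$ norms

**Corollary 1.** *Fix $k\ge2$ and $A\in[1,\infty)$. There are constants $c_A,C_k>0$ such that, for all $n,m\ge1$ and $p\in[1,\infty]$,*
$$
c_A\sqrt{\frac{p\wedge\log 2m\wedge n}{n}}\le\mathcal R_p(n,m,k,A)\le C_k\sqrt{\frac{p\wedge\log 2m\wedge n}{n}} .
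$$
*The upper bound is attained by $\varrho_\lambda$ with $N=n$.*

*Proof.* See Section 5.6.

Multiplying by $m^{1/p}$ returns to the usual norm. The extra factor $m$ in Theorem 2 of Ridgway (2017) can thus be removed, and the remaining dependence on $m$ and $p$ is necessary for every pseudo-likelihood.

### 4.2 A model with one continuous parameter

The obstruction does not require a discrete or poorly identified parameter.

**Theorem 4.** *Let $m\to\infty$ with $\log m=o(n)$, put $\gamma=\sqrt{\log m/n}$, and fix $t\in(0,1/2)$. Take any sequence of bounded pseudo-likelihoods $L$ and families $(Q_\nu)$. For all large $m$, there are a law $\mathbb P$ and a model $\pi_\theta=Q_{\mu_\theta}$, with the uniform prior on $[0,\gamma]$, such that*
$$
\tfrac12|\theta-\theta'|\le|\mu_\theta-\mu_{\theta'}|_\infty\le2|\theta-\theta'|,\qquad r_\infty(0)\le\gamma m^{-1/10},
$$
*and*
$$
\mathbb E\,\varrho_L([0,t\gamma])\le2t+o(1).
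$$
*Moreover, one coordinate $j$ of $\mu_\theta$ is increasing in $\theta$ with slope at least $1/2$.*

*Proof.* See Section 5.7.

This model satisfies the Lipschitz and identifiability assumptions A3 and A4 of Ridgway (2017) with constant 2. Its misspecification is $o(n^{-1/2})$, and any minimizer $\theta^\star$ of $r_\infty$ is at most $4\gamma m^{-1/10}$. Taking $t=1/4$ gives
$$
\mathbb E\,\varrho_L(|\theta-\theta^\star|)\ge\Big(\frac18-o(1)\Big)\sqrt{\frac{\log m}{n}} .
$$
In contrast, the minimizer of $|\mu_{\theta,j}-\bar Y_j|$ estimates $\theta^\star$ with expected error $O(n^{-1/2})$.

## 5 Proofs and supporting results

### 5.1 Preliminary results

The idea that an ordering of a product space cannot react to a typical single coordinate is in the spirit of Guruswami et al. (2011). We obtain the form we need from the level-one inequality (see O'Donnell, 2014) and the dyadic decomposition of the Rademacher–Menshov theorem. The change of measure in Lemma 2 is a truncated second moment argument, as in sparse detection (Ingster, 1997).

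**Lemma 1.** *Let $\eta_1,\dots,\eta_m$ be independent and centred, with $|\eta_j|\le1$. For any real random variable $V$ on the same space,*
$$
\sum_{j=1}^m\sup_{t\in\mathbb R}\big(\mathbb E[\eta_j\mathbf 1_{V\le t}]\big)^2\le36 .
$$

*Proof.* Let $E$ be an event of probability $\alpha>0$ and $w$ a Euclidean unit vector. By Jensen's inequality and Hoeffding's lemma, for $s>0$,
$$
\exp\{s\,\mathbb E[\langle w,\eta\rangle\mid E]\}\le\alpha^{-1}e^{s^2/2}.
$$
Optimizing in $s$ and $w$ gives
$$
\sum_j(\mathbb E[\eta_j\mathbf 1_E])^2\le2\alpha^2\log(1/\alpha). \tag{4}
$$

Let $G$ be the distribution function of $V$. Put $\tau=G(V-)+\zeta\{G(V)-G(V-)\}$, where $\zeta$ is an independent uniform variable on $[0,1]$. Then $\tau$ is uniform on $[0,1]$, and $\{V\le t\}=\{\tau<G(t)\}$ almost surely. If $G(t)=1$, the expectation in the lemma is zero. Otherwise $[0,G(t))$ is a disjoint union of dyadic intervals, with at most one from each family $\mathcal D_l$ of intervals of length $2^{-l}$, $l\ge1$. Hence
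$$
\sup_t|\mathbb E[\eta_j\mathbf 1_{V\le t}]|\le\sum_{l\ge1}\Big(\sum_{I\in\mathcal D_l}(\mathbb E[\eta_j\mathbf 1_{\tau\in I}])^2\Big)^{1/2}.
$$
By Minkowski's inequality and (4), the Euclidean norm in $j$ of the left side is at most
$$
\sum_{l\ge1}\big(2^l\cdot2\cdot4^{-l}\,l\log2\big)^{1/2}=\sqrt{2\log2}\sum_{l\ge1}\sqrt l\,2^{-l/2}<6 .
$$
For the last step, Cauchy–Schwarz bounds the series by $(\sum2^{-l/2})^{1/2}(\sum l2^{-l/2})^{1/2}<4.5$. ∎

**A random problem.** Fix $0<\gamma\le1/2$ and $0<\delta\le1/4$. Draw $J$ uniformly from $\{1,\dots,m\}$ and, independently, $x$ uniformly from $[0,\gamma]^m$. Write $x(s)$ for $x$ with its $J$th coordinate replaced by $s$. Given $(J,x)$, draw $Y_1,\dots,Y_n$ i.i.d. from $P_{x(0)}$, the product law on $\{-1,1\}^m$ with mean $x(0)$.

Let $q\in\{1,2\}$ and let $\omega$ be a Lipschitz probability density on $\mathbb R^q$ that vanishes outside $[-1,1]^q$. Write $\omega'$ for its derivative in the direction $\mathbf 1=(1,\dots,1)$, and put $b=2^q\|\omega'\|_\infty$. Given $(J,x,Y^n)$, let $\xi$ be an $m\times q$ array with independent rows. Row $J$ has density $\omega$, and the other rows are uniform on $[-1,1]^q$. The sum of a vector and an array is taken column by column.

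For a measurable real function $f$, define
$$
G_s(t)=\Pr\{f(Y^n,x(s)+\delta\xi)\le t\mid J,x,Y^n\},\qquad D=\sup_{s,s'\in[0,\gamma]}\ \sup_t|G_s(t)-G_{s'}(t)| .
$$

**Lemma 2.** *Let $u>0$ and $T=\exp\{n\gamma^2(1+\gamma^2)/2+2u\gamma\sqrt n\}$. There is an event $\mathcal E$, determined by $(J,Y^n)$, such that*
$$
\Pr(\mathcal E^c)\le e^{-u^2/2},\qquad \mathbb E[D\mathbf 1_{\mathcal E}]\le\frac{6b\gamma}{\delta}\sqrt{\frac Tm}.
$$

*Proof.* *Step 1: differentiation.* Let $U$ be an $m\times q$ array with all rows $U_j$ independent and uniform on $[-1,1]^q$. Put $h=-2^q\omega'$. The variables $h(U_j)$ are independent, centred and bounded by $b$. For a sample $y^n$ and $z\in[0,\gamma]^m$, let
$$
\Gamma_j(y^n,z)=\sup_t\big|\mathbb E\big[h(U_j)\mathbf 1\{f(y^n,z+\delta U)\le t\}\big]\big| .
$$
By Lemma 1,
$$
\sum_j\Gamma_j(y^n,z)^2\le36b^2\quad\text{for every }(y^n,z). \tag{5}
$$

Condition on $(J,x,Y^n)$. Let $\phi_t(a)$ be the probability that $f\le t$ when row $J$ of its second argument is fixed at $a\in\mathbb R^q$. This function does not depend on $s$, and
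$$
G_s(t)=\int\phi_t(a)\,\delta^{-q}\,\omega\big((a-s\mathbf 1)/\delta\big)\,da .
$$
Since $\omega$ is Lipschitz, $s\mapsto G_s(t)$ is absolutely continuous. Its derivative is
$$
-\frac1\delta\int\phi_t(s\mathbf 1+\delta w)\,\omega'(w)\,dw=\frac1\delta\,\mathbb E_U\big[h(U_J)\mathbf 1\{f(Y^n,x(s)+\delta U)\le t\}\big].
$$
Therefore
$$
D\le\frac1\delta\int_0^\gamma\Gamma_J(Y^n,x(s))\,ds. \tag{6}
$$

*Step 2: truncation.* Put $\Lambda_j(s)=\prod_{i\le n}(1+sY_{ij})^{-1}$, $\mathcal E_j=\{\Lambda_j(\gamma)\le T\}$ and $\mathcal E=\mathcal E_J$. The $Y_{iJ}$ are independent symmetric signs, and
$$
\log\Lambda_J(\gamma)=-\frac n2\log(1-\gamma^2)-\operatorname{artanh}(\gamma)\sum_iY_{iJ}.
$$
For $\gamma\le1/2$ we have $-\log(1-\gamma^2)\le\gamma^2(1+\gamma^2)$ and $\operatorname{artanh}\gamma\le2\gamma$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le e^{-u^2/2}$. The function $\log\Lambda_j$ is convex and vanishes at zero. So on $\mathcal E_j$ we have $\Lambda_j(s)\le T$ for all $s\in[0,\gamma]$.

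*Step 3: change of measure.* Let $\mathbb E_*$ refer to the experiment in which $z$ is uniform on $[0,\gamma]^m$ and $Y^n\sim P_z^{\otimes n}$. It has no distinguished coordinate. Given $J=j$, the density of $P_{x(0)}^{\otimes n}$ with respect to $P_{x(s)}^{\otimes n}$ is $\Lambda_j(s)$. Also, $x(s)$ is uniform on $[0,\gamma]^m$ when $s$ is uniform on $[0,\gamma]$. Thus (6) gives
$$
\mathbb E[D\mathbf 1_{\mathcal E}]\le\frac\gamma\delta\cdot\frac1m\sum_j\mathbb E_*\big[\mathbf 1_{\mathcal E_j}\Lambda_j(z_j)\,\Gamma_j(Y^n,z)\big].
$$
Since $\mathbb E_*\Lambda_j(z_j)=1$, we have $\mathbb E_*[\mathbf 1_{\mathcal E_j}\Lambda_j(z_j)^2]\le T$. By Cauchy–Schwarz and (5), the average over $j$ is at most $\sqrt T\cdot6b/\sqrt m$. ∎

**Lemma 3.** *Let $V_1,\dots,V_k$ be independent, and suppose that the distribution function of $V_l$ is uniformly within $D_l$ of a distribution function $G$. Let $V_1',\dots,V_k'$ be i.i.d. from $G$. If $\Phi$ takes values in $[0,1]$ and is monotone in each argument, then*
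$$
|\mathbb E\Phi(V)-\mathbb E\Phi(V')|\le\sum_lD_l .
$$

*Proof.* Replace the variables one at a time. With the others fixed, $\Phi=\int_0^1\mathbf 1_{\Phi>t}\,dt$, and each set $\{\Phi>t\}$ is an interval that is empty or extends to an end of the domain. Its probability changes by at most $D_l$. ∎

For nonnegative variables we apply this to the *share* $\sum_{l\le k_0}V_l/\sum_{l\le k}V_l$, defined as $k_0/k$ when the denominator vanishes. The share is monotone in each argument. By symmetry, its mean is $k_0/k$ for i.i.d. variables.

### 5.2 Proof of Propositions 1 and 2

Fix $\theta$. By duality there is a vector $w$ with $\langle w,\mu_\theta-\mu\rangle=r_p(\theta)$ and $\langle w,z\rangle\le|z|_p$ for all $z$. Then $|\langle w,z\rangle|\le1$ on the cube, and
$$
|\bar X-\bar Y|_p\ge r_p(\theta)+\langle w,\zeta\rangle,\qquad \zeta=(\bar X-\mu_\theta)-(\bar Y-\mu).
$$
Hoeffding's lemma gives $\mathbb E\exp\{\lambda r_p(\theta)-\lambda|\bar X-\bar Y|_p\}\le e^{\lambda^2v/2}$. Let $Z$ be the normalizing constant of (1). Integrating over the prior yields $\mathbb E[Z\,\varrho_\lambda(e^{\lambda r_p})]\le e^{\lambda^2v/2}$. By Jensen's inequality, used twice,
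$$
\lambda\,\mathbb E\varrho_\lambda(r_p)\le\lambda^2v/2-\mathbb E\log Z .
$$
Restricting the integral in $Z$ to $B$ and using Jensen's inequality again,
$$
-\mathbb E\log Z\le-\log\pi(B)+\lambda\sup_{\theta\in B}\{r_p(\theta)+\mathbb E|\zeta|_p\}.
$$

Each coordinate satisfies $\mathbb Ee^{t\zeta_j}\le e^{t^2v/2}$, so $\mathbb E|\zeta|_p\le\mathbb E|\zeta|_\infty\le\sqrt{2v\log2m}$. For finite $p$, use $|a|^p\le(p/(et))^p(e^{ta}+e^{-ta})$ with $t=\sqrt{p/v}$. This gives $\mathbb E|\zeta_j|^p\le2(pv/e)^{p/2}$, and hence $\mathbb E|\zeta|_p\le\sqrt{2pv}$. The first claim of Proposition 1 follows.

For the second claim, fix $X$ and choose $w$ dual to $\bar X-\mu$. Then
$$
\mathbb E_Y\exp\{\lambda|\bar X-\mu|_p-\lambda|\bar X-\bar Y|_p\}\le e^{\lambda^2/(2n)}\le e^{\lambda^2v/2}.
$$
The same steps bound $\mathbb E\varrho_\lambda(|\bar X-\mu|_p)$, and convexity of the norm finishes the proof.

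For Proposition 2, let $\tilde r(\theta)$ be the max-norm error on the selected coordinates. There are at most $k^2/2$ of them, so (2) gives
$$
\mathbb E\tilde\varrho(\tilde r)\le r_\infty^\star+(2\sqrt2+2)\sqrt{\log k/n}.
$$
If $\theta^\star$ minimizes $r_\infty$, the choice of coordinates implies
$$
r_\infty(\theta)\le r_\infty^\star+|\mu_\theta-\mu_{\theta^\star}|_\infty\le r_\infty^\star+\tilde r(\theta)+\tilde r(\theta^\star)\le2r_\infty^\star+\tilde r(\theta).
$$
Combining the two bounds proves the result. ∎

### 5.3 Proof of Theorem 1

Use the random problem with $q=1$ and $\omega$ triangular on $[-1,1]$, so that $b=2$. Take $f(y^n,\nu)=L(Q_\nu,y^n)$. Let $\xi^1,\dots,\xi^k$ be conditionally independent copies of $\xi$, and put
$$
\mathbb P=P_{x(0)},\qquad \mu_1=x(0)+\delta\xi^1,\qquad \mu_\theta=x(\gamma)+\delta\xi^\theta\quad(2\le\theta\le k).
$$
For every realization, $r_\infty(1)\le\delta$ and $\mu_{\theta,J}-\mu_J\ge\gamma-\delta$ for $\theta\ge2$. Given the model and $\mathbb P$, the data are i.i.d. from $\mathbb P$.

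Given $(J,x,Y^n)$, the weights $V_\theta=L(Q_{\mu_\theta},Y^n)$ are independent. The first has distribution function $G_0$ and the others have $G_\gamma$. The mass $\varrho_L(\{1\})$ is the share of $V_1$, so Lemma 3 gives
$$
\mathbb E[\varrho_L(\{1\})\mid J,x,Y^n]\le1/k+D .
$$
By Lemma 2 and $D\le1$, we have $\mathbb ED\le\Delta$. Hence some realization of $(J,x,\xi^1,\dots,\xi^k)$ satisfies (i).

For (ii), keep this model and replace $\mathbb P$ by
$$
\mathbb P'=(1-2\delta)\mathbb P+2\delta P_w,\qquad w=x(0)+\xi^1/2\in[-1,1]^m .
$$
The mean of $\mathbb P'$ is exactly $\mu_1$, and $\mu_{\theta,J}-\mu_{1,J}\ge\gamma-2\delta$ for $\theta\ge2$. The two laws of $Y^n$ are within $2n\delta$ in total variation. This proves (ii).

For Remark 1, take $V_\theta=F(Q_{\mu_\theta},Y^n)$. The mass of $\theta=1$ is at most $\Phi=1/\#\{\theta:V_\theta\ge V_1\}$, which is monotone in each argument. For i.i.d. scores, symmetry gives $\mathbb E\Phi\le k^{-1}\sum_{l\le k}l^{-1}\le(1+\log k)/k$. The rest of the proof is unchanged. ∎

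### 5.4 Proof of Theorem 2

Fix $\eta\in(0,1/4)$. Put $\gamma=\sqrt{2(1-\eta)\beta/n}$ and $u=\beta^{1/4}$. Then $\gamma\to0$, and the exponential factor in the second term of $\Delta$ is $e^{(1-\eta)\beta/2+o(\beta)}$.

If $A^2\le n$, take $\delta=\eta\gamma/A$. Then $\gamma/(\delta\sqrt m)=\eta^{-1}e^{-\beta/2}$, so $\Delta\to0$. Theorem 1(i) and (3) give
$$
\mathcal R_\infty\ge\gamma(1-1/k-\Delta)-(2+A)\delta\ge\gamma(1-1/k-\Delta-3\eta).
$$

If $A^2>n$, take $\delta=\eta/n$. Then $\gamma/(\delta\sqrt m)\le\eta^{-1}\sqrt{2\beta}\,e^{-\beta/2}$, so again $\Delta\to0$. Theorem 1(ii) and (3) give
$$
\mathcal R_\infty\ge\gamma(1-1/k-\Delta-2\eta)-2\eta/n,
$$
where $1/n=o(\gamma)$.

Letting $\eta\to0$ proves the first claim. Under the additional assumptions, $\beta\sim\log m$. The matching upper bound is (2) with $v\sim1/n$. ∎

### 5.5 Proof of Theorem 3

Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\bar Y'$ be the mean of the last $n_2$ observations, and let $\mu_Q$ denote the mean of $Q$. Define
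$$
M=mI+\sum_{i\le n_1}Y_iY_i^\top,\qquad W=M^{-1},\qquad L(Q,Y^n)=\exp\{-n^2(\mu_Q-\bar Y')^\top W(\mu_Q-\bar Y')\}.
$$
Fix $\theta$ with $a=\mu_\theta-\mu\ne0$. Put $g=a^\top Wa$, $w=\bar Y'-\mu$ and $\sigma^2=(n+m)/n^2$. Cauchy–Schwarz gives $a_j^2\le M_{jj}\,g$ for every $j$, so
$$
g\ge r_\infty(\theta)^2/(n+m). \tag{7}
$$

We use a standard leave-one-out argument for ridge matrices (compare Mourtada and Rosasco, 2022). Let $Y$ be a fresh observation and $W_+=(M+YY^\top)^{-1}$. Then $W_+\preceq W$ and $W_+Y=WY/(1+Y^\top WY)$, with $Y^\top WY\le1$. By exchangeability of $Y_1,\dots,Y_{n_1},Y$,
$$
\mathbb E\frac{(a^\top WY)^2}{g}\le4\,\mathbb E\frac{(a^\top W_+Y)^2}{a^\top W_+a}=\frac4{n_1+1}\,\mathbb E\frac{a^\top W_+(W_+^{-1}-mI)W_+a}{a^\top W_+a}\le\frac4{n_1+1}.
$$
Since $w$ is centred and independent of $W$, it follows that
$$
\mathbb E\frac{(a^\top Ww)^2}{g}\le\frac4{n_2(n_1+1)}\le\frac{16}{n^2}.
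$$
Markov's inequality and (7) now give $\Pr(a^\top Ww>g/4)\le256\sigma^2/r_\infty(\theta)^2$.

Outside this event, comparison with the compatible parameter gives
$$
\varrho_L(\{\theta\})\le e^{-n^2(g-2a^\top Ww)}\le e^{-n^2g/2}\le2\sigma^2/r_\infty(\theta)^2 .
$$
Hence $\mathbb E\varrho_L(\{\theta\})\le258\sigma^2/r_\infty(\theta)^2$. For every $t>0$, splitting the parameters at $r_\infty=t$ gives $\mathbb E\varrho_L(r_\infty)\le t+258k\sigma^2/t$. Optimizing in $t$ proves the stated bound, and with it the sufficiency of $m=O(n)$.

For necessity, suppose that $m/n\to\infty$ along a subsequence. Padding with zero coordinates shows that $\mathcal R_\infty$ is nondecreasing in $m$. Theorem 2, applied with $m\wedge n^2$ coordinates and $A=\infty$, gives $\sqrt n\,\mathcal R_\infty\to\infty$ along that subsequence. ∎

### 5.6 Proof of Corollary 1

The upper bound follows from (2) and $r_p\le2$. For the lower bound, put $s=p\wedge\log2m\wedge n$ and $m'=\lceil e^s/2\rceil$. Then $m'\le m$ and $m'\le e^s$.

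Define $\iota:\mathbb R^{m'}\to\mathbb R^m$ by repeating each coordinate $\lfloor m/m'\rfloor$ times and padding with zeros. Since $s\le p$,
$$
|z|_\infty\ge|\iota z|_p\ge(2m')^{-1/p}|z|_\infty\ge|z|_\infty/(2e).
$$
A pseudo-likelihood in dimension $m$ induces one in dimension $m'$ through $\iota$. Apply Theorem 1(i) to it, with two parameter values, $\gamma=\frac12\sqrt{s/n}$, $\delta=\gamma/(100A)$ and $u=3$. Then
$$
\Delta\le e^{-9/2}+1200\sqrt2\,A\exp\{-s/2+5s/64+3\sqrt s/2\}.
$$
This is at most $1/10$ when $s\ge s_A$, for a constant $s_A$ depending only on $A$. In that case (3) gives
$$
\mathcal R_p\ge\frac{0.38\,\gamma}{2e}-\frac{\gamma}{100}\ge\frac\gamma{20}.
$$

If $s<s_A$, we use the usual two-point bound. Take the model consisting of the two laws on $\{\mathbf 1,-\mathbf 1\}$ with means $\pm\mathbf 1/(4\sqrt n)$. By Pinsker's inequality, their $n$-fold products are within $1/3$ in total variation. Under one of them, the expected mass on the other is at least $1/3$. Therefore $\mathcal R_p\ge1/(6\sqrt n)\ge\sqrt{s/n}/(6\sqrt{s_A})$. ∎

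### 5.7 Proof of Theorem 4

Put $k=2\lceil m^{1/10}\rceil$, $\delta=\gamma/k$ and $u=(\log m)^{1/4}$. Draw $(J,x,Y^n)$ as in Section 5.1, and let $\mathbb P=P_{x(0)}$. Given these, draw independent vectors $\xi^0,\dots,\xi^k$ with independent coordinates. Coordinate $J$ is triangular on $[-1/4,1/4]$, and the others are uniform on $[-1,1]$. Define
$$
\mu_{l\delta}=x(l\delta)+\delta\xi^l\qquad(0\le l\le k),
$$
and interpolate linearly in $\theta$. Coordinate $J$ has slopes in $[1/2,3/2]$, the other coordinates have slopes in $[-2,2]$, and $r_\infty(0)\le\delta$. The deterministic claims therefore hold for every realization.

For $1\le l\le k$, let
$$
V_l=\int_{(l-1)\delta}^{l\delta}L(Q_{\mu_\theta},Y^n)\,d\theta .
$$
This is a function $f$, the same for all $l$, of $Y^n$ and the array $(\mu_{(l-1)\delta},\mu_{l\delta})$. The array equals $x((l-\frac12)\delta)+\delta\xi$, where row $J$ of $\xi$ is $(\xi^{l-1}_J-\frac12,\ \xi^l_J+\frac12)$ and the other rows are uniform on $[-1,1]^2$. Row $J$ has a fixed Lipschitz density supported in $[-1,1]^2$. So Lemma 2 applies with $q=2$ and an absolute constant $b$. Given $(J,x,Y^n)$, the distribution function of $V_l$ is $G_{(l-1/2)\delta}$.

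Given $(J,x,Y^n)$, the $V_l$ with odd $l$ are independent, and so are those with even $l$. Let $k_0$ be the smallest even integer with $k_0\ge tk$. The mass $\varrho_L([0,t\gamma])$ is at most the share of $V_1,\dots,V_{k_0}$ among all the $V_l$. That share is at most the sum of the corresponding shares within the odd and the even terms. Applying Lemma 3 to each gives
$$
\mathbb E\big[\varrho_L([0,t\gamma])\mid J,x,Y^n\big]\le2k_0/k+kD .
$$
Use this on $\mathcal E$, and the bound 1 on $\mathcal E^c$. Since $\gamma/\delta=k$ and $T=m^{1/2+o(1)}$, Lemma 2 yields
$$
\mathbb E\varrho_L([0,t\gamma])\le2t+\frac4k+e^{-u^2/2}+6b\,k^2\sqrt{T/m}=2t+o(1),
$$
because the last term is $m^{-1/20+o(1)}$. Some realization of $(J,x,\xi^0,\dots,\xi^k)$ satisfies the same bound. ∎

## 6 Summary

For finite models of fixed size and a fixed leading constant, we have determined the order of the optimal remainder in the number of statistics, for every $\ell_p$ norm. For the max-norm, in the regime of Theorem 2, the exponential kernel with long simulations is optimal down to the constant. Any further improvement in $m$ in that regime has to come from outside the class of pseudo-likelihoods, for instance by selecting the statistics from the model.

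These are worst-case statements, and the hard models depend on $n$, $m$ and the pseudo-likelihood. Three questions remain open. The first is the exact order in the compatible case when $n\ll m\le n^{1+o(1)}$. The second is whether the constant in the first part of Theorem 2 is sharp when $A^2\wedge n$ is a power of $m$. The third is whether the factor $\sqrt2$ is necessary for ABC with $N=n$.
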